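# Thompson Sampling Based on Deep Representation Without a Design Matrix: Annealing for I.I.D. Contexts and a Learned Norm for Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling based on Deep Representation (TSDR) adds Gaussian noise to a network's predictions, with a variance set by the last hidden layer and a matrix $M_t$. Its $\mathcal O(\sqrt T)$ regret bound takes $M_t$ to be the design matrix of past representations and assumes that the representation is close to the full gradient. Whether the matrix is needed was left open. We remove both requirements.

For $K$ arms, i.i.d. contexts and rewards of bounded neural tangent kernel (NTK) norm, the original wide ReLU network and training rule attain $\tilde{\mathcal O}(\sqrt{K\tilde dT})$ regret with $M_t=t^2I$ and a noise level tuned to the horizon. Here $\tilde d$ is the effective dimension. No other power of $t$ gives a square-root rate. In particular, the previously proposed $M_t=tI$ has worst-case regret $\tilde\Theta(T^{2/3})$ under its best tuning, for two arms and a fixed finite context set.

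For arbitrary contexts, every deterministic schedule has nearly linear worst-case regret with this network. We therefore also give a growing ReLU network that learns the norm of its representation. With $M_t=I$, it attains $\tilde{\mathcal O}(\sqrt{\tilde dT})$ regret for adaptive contexts and all $1/2$-Hölder rewards, a class that contains the NTK ball.

## 1 Introduction

In a *contextual bandit*, an agent repeatedly sees one context for each of $K$ arms, plays an arm, and observes only that arm's reward. It must try uncertain arms often enough to learn about them without giving up too much reward.

Thompson Sampling (TS) does this by maximizing a random estimate of the reward. When the estimate comes from a neural network, the costly part is its variance. NeuralTS [2] computes the variance from a design matrix of full gradients and has regret $\tilde{\mathcal O}(\tilde d\sqrt T)$. The TSDR framework [1] uses only the last hidden layer.

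The main theorem of [1] concerns the instance TSDR-T. It still needs a design matrix, and it assumes that the representation approximates the whole gradient (Assumption 1 of [1]). The instance deployed in [1], TSDR-P, replaces the matrix by $tI$ or $I$ and has no guarantee. That paper ends by asking whether TSDR-P has $\mathcal O(\sqrt T)$ regret, and whether past contexts must be recorded in a matrix at all.

We answer both questions, without using Assumption 1.

- **Annealing suffices for i.i.d. contexts (Theorem 1).** Keep the wide network and its training, set $M_t=t^2I$, and tune the noise to the horizon. For rewards of bounded NTK norm, the regret is $\tilde{\mathcal O}(\sqrt{K\tilde dT})$. A covering-number version holds at any width if the rewards are bounded, the network class contains the mean reward, and the representation is normalized.
- **TSDR-P as proposed does not have $\sqrt T$ regret (Theorem 2).** For the wide network with fixed regularization, two arms and i.i.d. contexts from a finite set, we find the regret exponent of every schedule $t^\alpha I$. It is $2/3$ at $\alpha=1$, and $1/2$ only at $\alpha=2$. For arbitrary contexts, all deterministic schedules fail.
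- **A learned norm suffices for adaptive contexts (Theorem 3).** A different ReLU network, with $\tilde{\mathcal O}(\tilde d)$ units and $M_t=I$, has regret $\tilde{\mathcal O}(\sqrt{\tilde dT})$ for $1/2$-Hölder rewards with a known constant. This improves the NeuralTS rate, which [1] matches, by a factor $\sqrt{\tilde d}$.

Section 2 fixes the setting, Section 3 gives the algorithms, and Section 4 states the guarantees. Section 5 compares them with earlier work, and Section 6 concludes. Proofs are in the appendices. We report no experiments.

## 2 Preliminaries

Let $K\ge2$ and $T\ge3$. In round $t$ the agent sees unit vectors $X_t=(x_{t,1},\dots,x_{t,K})$ in $\mathbb R^d$ and plays an arm $a_t$. Writing $x_t=x_{t,a_t}$, it receives $r_t=h(x_t)+\xi_t$, where $|h|\le1$ and $\xi_t$ is conditionally centered and $R$-sub-Gaussian. Define
$$\Delta_t=\max_k h(x_{t,k})-h(x_t),\qquad \mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Delta_t .$$

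Contexts are *i.i.d.* if each tuple $X_t$ is a fresh draw from one distribution. The arms within a tuple may be dependent. Contexts are *adaptive* if $X_t$ may depend on everything before round $t$. The letter $C$ denotes absolute constants.

**TSDR.** For a network $f(x;w)=w_{\rm last}^\top f_{\rm repr}(x;w)$, TSDR draws independent samples
$$\hat\theta_{t,k}\sim\mathcal N\Big(f(x_{t,k};w_t),\ \nu\|f_{\rm repr}(x_{t,k};w_t)\|^2_{M_t^{-1}}\Big)\tag{1}$$
and plays the arm with the largest sample. The framework leaves the architecture and the updates of $w_t$ and $M_t$ free.

**The wide network.** The appendix of [1], which lists its "classical conditions", was not available to us. We read them as the conditions of [2]. Thus $f$ is a fully connected ReLU network of depth $L\ge2$ and width $m$. It uses the symmetric Gaussian initialization $w_1$ and duplicated inputs of [2], so that $f(\cdot;w_1)=0$. For a parameter $\lambda\ge1$, it is trained as in TSDR-T:
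$$w_{t+1}\in\arg\min_w\ \sum_{s\le t}(f(x_s;w)-r_s)^2+m\lambda\|w-w_1\|^2 .\tag{2}$$
In (1) we divide its representation by $\sqrt m$, which only rescales $\nu$.

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. The NTK is $\kappa(x,x')=\Theta_L(x^\top x')$, where
$$\Sigma_1=\Theta_1=u,\qquad \Sigma_{i+1}=\kappa_1(\Sigma_i),\qquad \Theta_{i+1}=\Theta_i\,\kappa_0(\Sigma_i)+\Sigma_{i+1}.\tag{3}$$
In particular $\kappa(x,x)=L$. The kernel of [2] lies between $\kappa/2$ and $\kappa$ in the semidefinite order.

Write $\|\cdot\|_\kappa$ for the RKHS norm and $H$ for the Gram matrix of all $TK$ contexts. The effective dimension is
$$\tilde d=\frac{\log\det(I+H/\lambda)}{\log(1+TK/\lambda)}.$$
By the *infinitely wide network* we mean the model in which $\|f_{\rm repr}\|=1$ and the prediction $\mu_t$ is kernel ridge regression with kernel $\kappa$ and penalty $\lambda$.

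## 3 Proposed Algorithms

Our first algorithm differs from TSDR-P in one exponent.

> **Algorithm 1: TSDR-A (annealed)**
>
> **Input:** initial weights $w_1$, exploration strength $\nu$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $X_t$ and draw the samples (1) with $M_t=t^2I$.
> 2. Play $a_t=\arg\max_k\hat\theta_{t,k}$ and observe $r_t$.
> 3. Refit $w_{t+1}$ by least squares on all the data, as in (2).

The intuition is as follows. An arm with gap $\Delta$ is tried until the noise level falls below $\Delta$, say for $\tau$ rounds. On common contexts this costs $\tau\Delta$. A context of probability $1/(\tau\Delta^2)$ appears too rarely in those rounds to reveal its best arm, and it may then be misjudged forever. This costs $T/(\tau\Delta)$. Both costs are of order $\sqrt T$ for every $\Delta$ when $\tau\approx\sqrt T/\Delta$. The standard deviation should therefore be about $\sqrt T/t$.

Our second algorithm realizes a suggestion of [1], that frequently seen contexts should have short representations. Its network consists of *units*. Unit $j$ has a center $c_j$ on the sphere and a level $\ell_j\ge1$.

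- It *covers* $x$ if $\|x-c_j\|\le4^{-\ell_j}$.
- It becomes *ready* once it has absorbed $4^{\ell_j}$ rewards. Their mean is $\bar r_j$.

There is also a root unit, which is always ready, has level $0$ and mean $0$, and covers everything.

Number the ready units $1,\dots,J$ by decreasing level, so that the root is last. Put $v_J=1$, and define
$$v_j(x)=\mathrm{ReLU}\big(2-16^{\ell_j}(2-2c_j^\top x)\big)\qquad(j<J),$$
$$\pi_j(x)=\mathrm{ReLU}\Big(1-\sum_{i<j}v_i(x)\Big)-\mathrm{ReLU}\Big(1-\sum_{i\le j}v_i(x)\Big).$$
The $\pi_j$ are nonnegative and sum to one. With $s(x)=\sum_j2^{-\ell_j}\pi_j(x)$, set
$$f_{\rm repr}=\big(2^{-\ell_1}\pi_1,\dots,2^{-\ell_J}\pi_J,\ s\big),\qquad w_{\rm last}=\big(2^{\ell_1}\bar r_1,\dots,2^{\ell_J}\bar r_J,\ 0\big).\tag{4}$$
This is a ReLU network with biases, three hidden layers and width at most $J+1$. It satisfies $f=\sum_j\pi_j\bar r_j$ and $s\le\|f_{\rm repr}\|\le\sqrt2\,s$. A forward pass costs $\mathcal O(Jd)$ operations.

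> **Algorithm 2: TSDR-N (learned norm)**
>
> **Input:** exploration strength $\nu$. Start with the root only.
>
> **For** $t=1,\dots,T$:
> 1. Draw the samples (1) with the network (4) and $M_t=I$. Play the largest and observe $r_t$.
> 2. Let $\ell(t)$ be the highest level of a ready unit covering $x_t$.
> 3. Every unit that covers $x_t$ and is not ready absorbs $r_t$.
> 4. With probability $4^{-\ell(t)}$, create an empty unit with center $x_t$ and level $\ell(t)+1$.

## 4 Theoretical Analysis

**Theorem 1.** *Let the contexts be i.i.d. and let $\nu\ge1$. Assume one of the following.*

*(a) The network is the wide network trained by (2), with $m\ge\mathrm{poly}(T,K,L,\lambda,R)$. The reward satisfies $\|h\|_\kappa\le B$, and $\log\det(I+H/\lambda)\le\Gamma$ with probability at least $1-1/T$. Put*
$$\beta=L\log(KT)\big(1+\lambda B^2+R^2(\Gamma+\log T)\big).$$

*(b) The rewards lie in $[-1,1]$ and $\|f_{\rm repr}\|\equiv1$. Training minimizes the squared error over a class of networks with values in $[-1,1]$. The class contains $h$ and has a $1/T$-cover of size $Q$ in the supremum norm. Put $\beta=\log(TQ)$.*

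*Then TSDR-A satisfies*
$$\mathrm{Regret}_T\le C\sqrt{\log K}\,\log T\,\Big(\sqrt\nu+\frac{K\beta T}{\sqrt\nu}\Big).$$
*In particular, $\nu=K\beta T$ gives $\mathrm{Regret}_T=\mathcal O(\sqrt{K\beta T\log K}\,\log T)$.*

The context distribution needs no diversity, margin or eigenvalue condition. For fixed $L,\lambda,B,R$, case (a) gives $\tilde{\mathcal O}(\sqrt{K\tilde dT})$, where $\tilde d$ is read as a high-probability bound on the effective dimension. This is smaller than $\tilde d\sqrt T$ when $K<\tilde d$.

Case (b) needs no overparameterization. A fixed architecture that is Lipschitz in $p$ bounded weights has $\log Q=\mathcal O(p\log T)$, which gives regret $\tilde{\mathcal O}(\sqrt{KpT})$.

The next theorem shows that neither the exponent two nor the i.i.d. assumption can be dropped.

**Theorem 2.** *Fix $L$, $\lambda$, and a finite set $\mathbb X$ of at least two contexts on which $\kappa$ has a nonsingular Gram matrix. Run TSDR with the infinitely wide network on two-armed instances with contexts in $\mathbb X$ and $R=1$.*

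*(a) For $M_t=t^\alpha I$ with fixed $\alpha\ge0$,*
$$\inf_{\nu>0}\ \sup_{\text{i.i.d. instances}}\mathrm{Regret}_T=\begin{cases}\tilde\Theta\big(T^{2/(2+\alpha)}\big),&\alpha\le2,\\[2pt] \tilde\Theta\big(T^{(2\alpha-2)/(3\alpha-2)}\big),&\alpha\ge2.\end{cases}$$

*(b) For every $\nu$ and every deterministic schedule of positive multiples of $I$, some instance with contexts fixed in advance has $\mathrm{Regret}_T=\Omega(T/\sqrt{\log T})$.*

*The hidden factors may depend on $\mathbb X,L,\lambda$ and $\alpha$.*

These instances have bounded effective dimension and bounded NTK norm. By Lemma 3 below, a sufficiently wide finite network has the same regret up to an additive constant. So both versions of TSDR-P in [1] miss the square-root rate: $tI$ has exponent $2/3$, and $I$ has exponent $1$.

The obstacle in part (b) is that a wide network keeps the norm of its representation constant. Learning the norm removes it.

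**Theorem 3.** *Let the contexts be adaptive, and suppose that $|h(x)-h(x')|\le\Lambda\|x-x'\|^{1/2}$. This holds with $\Lambda=\sqrt2\,BL$ whenever $\|h\|_\kappa\le B$. For $\delta\in(0,1)$, put*
$$\iota=\log(64TK/\delta),\qquad \sqrt\nu=1+2\Lambda+R\sqrt{2\iota},\qquad \gamma=\log\det\big(I+[\kappa(x_s,x_t)]_{s,t\le T}\big).$$
*With probability at least $1-\delta$, TSDR-N creates at most $C\gamma\iota^2$ units and*
$$\sum_{t=1}^T\Delta_t\le C\iota\sqrt{\nu\gamma T}.$$

Since $\gamma\le\lambda\tilde d\log(1+TK/\lambda)$, the regret is $\tilde{\mathcal O}(\sqrt{\tilde dT})$ for fixed $\lambda,\Lambda,R$. The dependence on $K$ is logarithmic, and the constant does not depend on $d$. The algorithm need not know $\gamma$, and $H$ may be singular. Unlike Theorem 1(a), this result changes the architecture and the training rule of TSDR-T.

## 5 Related Work

**Neural bandits.** NeuralUCB [3] and NeuralTS [2] have regret $\tilde{\mathcal O}(\tilde d\sqrt T)$, and [2] asks for a square-root dependence on the dimension. Xu et al. [4] explore in the last layer with a design matrix. Jia et al. [5] avoid the matrix by perturbing past rewards, again with regret $\tilde{\mathcal O}(\tilde d\sqrt T)$. Kassraie and Krause [6] reach the square root of the information gain. They use polynomial width, gradient matrices, and a sample-splitting argument that needs contexts fixed in advance.

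**Adaptive contexts.** In a $d$-dimensional linear model, Jin [7] shows that the minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. Theorem 3 therefore has no analogue for general kernels. It relies on the roughness of the ReLU kernel.

The network of Theorem 3 combines contextual zooming [8] with Meyerson's randomized opening of centers [9]. Hölder embeddings have been used in kernel bandits before [10]. The new step is to bound both regret and network size by the observed log-determinant, with constants free of the input dimension. For this we adapt a Taylor-tail and Gershgorin argument that also appears in [11], where it bounds smallest eigenvalues. We also use the saturated-arm argument of [12].

**Exploration without confidence sets.** Inverse-gap weighting attains regret of order $\sqrt{KT\log Q}$ [13, 14] and has been applied to networks [15]. Feel-Good TS [16] attains it with a modified posterior. For finite classes this rate is optimal up to logarithms [17]. So the rate in Theorem 1 is not new. To our knowledge, what is new is that least squares with plain Gaussian noise of predetermined variance attains it.

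Our proof uses the per-context counts of Xu and Zeevi [18], although our algorithm never computes them. Cesa-Bianchi et al. [19] show that monotone Boltzmann schedules either explore too long or commit too early, and Theorem 2 uses the same dichotomy. Their result does not conflict with Theorem 1, which tunes to the horizon and bounds worst-case regret.

## 6 Conclusion

TSDR can attain square-root regret without a design matrix and without Assumption 1 of [1]. For i.i.d. contexts it is enough to replace $tI$ by $t^2I$ and tune $\nu$ to the horizon. For adaptive contexts, a ReLU network that learns the norm of its representation also improves the dependence on the effective dimension. We do not know whether gradient training of a fixed fully connected network can match Theorem 3.

## Appendix A: Proof of Theorem 1

### A.1 The Gaussian choice rule

Put $c_K=4\sqrt{\log(8K)}$.

**Lemma 1.** *Let $p(k)$ be the probability that $k$ maximizes $f_k+\sigma\zeta_k$, where the $\zeta_k$ are independent standard Gaussians.*

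*(i) For every $k$, $\ f_k-\sum_jp(j)f_j\le c_K\sigma$.*

*(ii) If $p(j)\ge1/(4K)$ and $p(j)>4p(k)$, then $f_j-f_k>\sigma/c_K$.*

*Proof.* (i) The maximizer $a$ satisfies $f_k-f_a\le\sigma(\max_j\zeta_j-\zeta_k)$. The right side has mean at most $\sigma\sqrt{2\log K}$.

(ii) By symmetry, $p(k)$ is the probability that $j$ wins after $f_j$ and $f_k$ are swapped. If $f_j\le f_k$, the swap only helps $j$, so $p(k)\ge p(j)$.

Suppose instead that $0<f_j-f_k\le\sigma/c_K$. The swap shifts the standardized Gaussian vector by a length $\eta\le\sqrt2/c_K$. Its likelihood ratio is $e^{\eta\zeta-\eta^2/2}$ for a standard Gaussian $\zeta$. With $u=\sqrt{2\log(8K)}$, we have $\Pr(\zeta<-u)\le1/(8K)\le p(j)/2$. Hence
$$p(k)\ge\tfrac12p(j)\,e^{-\eta u-\eta^2/2}\ge\tfrac12p(j)\,e^{-9/16}\ge p(j)/4 .$$
Both cases contradict the hypothesis. ∎

### A.2 From estimation error to regret

Fix a distribution of $X=(x_1,\dots,x_K)$, functions $f_1,\dots,f_T$, and noise levels $\sigma_1\ge\dots\ge\sigma_T>0$. In this subsection only $X$ is random.

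Let $*$ be an optimal arm for $X$, and let $p_t(k)$ be the choice probabilities of Lemma 1 for means $f_t(x_k)$ and noise $\sigma_t$. Define
$$N_t(k)=\sum_{s<t}p_s(k),\qquad e_t(k)=f_t(x_k)-h(x_k),\qquad Z_t=\sum_kN_t(k)\,e_t(k)^2,$$
$$\mathrm{reg}_t=\mathbb E_X\sum_kp_t(k)\big(h(x_*)-h(x_k)\big).$$

**Proposition 1.** *Suppose that for some $b\ge1$ and all $t\le T$,*
$$\max_ke_t(k)^2\le b\ \text{ almost surely},\qquad \mathbb E_XZ_t\le b.\tag{5}$$
*Let $\tau_i=48K\,2^i$ and $\mathcal I=\{i\ge0:\ \tau_i<T,\ \sigma_{\tau_i}<2c_K\sqrt b\}$. Then*
$$\sum_t\mathrm{reg}_t\le\sum_t\min\{2,c_K\sigma_t\}+C\sqrt{KbT\log T}+CT\sum_{i\in\mathcal I}\min\Big\{\sqrt{\frac{Kb}{\tau_i}},\ \frac{c_KKb}{\tau_i\sigma_{\tau_i}}\Big\}.\tag{6}$$

*Proof.* Gaps are at most 2, so Lemma 1(i) gives
$$\mathrm{reg}_t\le\min\{2,c_K\sigma_t\}+\mathbb E_X\sum_kp_t(k)|e_t(k)|+\mathbb E_X|e_t(*)|.\tag{7}$$

*Step 1: error on the played arm.* By (5), $\mathbb E_X\sum_kN_{t+1}(k)e_t(k)^2\le2b$. Since $p_t(k)\le\min\{1,N_{t+1}(k)\}$,
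$$\sum_t\frac{p_t(k)^2}{N_{t+1}(k)}\le\sum_t\frac{p_t(k)}{\max\{1,N_{t+1}(k)\}}\le\int_0^T\frac{dy}{\max\{1,y\}}=1+\log T.$$
By Cauchy–Schwarz, the middle terms of (7) sum to at most $\sqrt{2KbT(1+\log T)}$.

*Step 2: few contexts lose their optimal arm.* For $\tau_i<T$, define the events
$$\mathcal G_i=\{N_{\tau_i+1}(*)\ge2^i\},\qquad \mathcal F_i=\mathcal G_{i-1}\setminus\mathcal G_i,$$
where $\mathcal G_{-1}$ is the sure event. We claim that
$$\Pr(\mathcal F_i)=0\ \text{ if } i\notin\mathcal I,\qquad \Pr(\mathcal F_i)\le\frac{8c_K^2\,b}{2^i\sigma_{\tau_i}^2}\ \text{ if } i\in\mathcal I.\tag{8}$$

Write $n=2^i$ and fix $X\in\mathcal F_i$. Give mass $p_s(j)$ to each pair $(s,j)$ with $\tau_i/2<s\le\tau_i$. The total mass is $24Kn$. Discard three kinds of pairs.

- Pairs with $p_s(j)<1/(4K)$ have mass at most $6Kn$.
- Pairs with $p_s(j)\le4p_s(*)$ have mass at most $4KN_{\tau_i+1}(*)<4Kn$.
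- Pairs with $N_s(j)<n$ have mass at most $K(n+1)\le2Kn$.

Mass at least $12Kn$ remains. Each round has mass one, so at least $12Kn$ rounds contain a remaining pair. For such a pair, optimality of $*$ and Lemma 1(ii) give
$$e_s(j)-e_s(*)\ge f_s(x_j)-f_s(x_*)>\sigma_{\tau_i}/c_K .$$
The left side is at most $2\sqrt b$, which proves the first half of (8).

The second half is trivial for $i=0$, because its right side then exceeds one. For $i\ge1$, membership in $\mathcal G_{i-1}$ gives $N_s(*)\ge n/2$. Each round with a remaining pair therefore has
$$Z_s\ge\frac n2\big(e_s(j)^2+e_s(*)^2\big)\ge\frac{n\sigma_{\tau_i}^2}{4c_K^2}.$$
The sum of $Z_s$ over the window has mean at most $24Knb$. Markov's inequality now gives (8).

*Step 3: error on the optimal arm.* The rounds $t\le\tau_0$ cost at most $2\min\{48K,T\}\le C\sqrt{KT}$ in total. For $t>\tau_0$, let $i_t$ be the largest index with $\tau_{i_t}<t$. Every $X$ lies in $\mathcal G_{i_t}$ or in some $\mathcal F_i$ with $i\le i_t$.

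On $\mathcal G_{i_t}$ we have $N_t(*)\ge t/(96K)$. By (5), this event contributes at most $\sqrt{96Kb/t}$ to $\mathbb E_X|e_t(*)|$.

Next, $\mathbb E_X[e_t(*)^2\mathbf 1_{\mathcal F_i}]\le2b/2^i$. For $i\ge1$ this follows from $N_t(*)\ge2^{i-1}$, and for $i=0$ from the first part of (5). Cauchy–Schwarz and (8) give
$$\mathbb E_X\big[|e_t(*)|\mathbf 1_{\mathcal F_i}\big]\le\min\Big\{\sqrt{\frac{2b}{2^i}},\ \frac{4c_Kb}{2^i\sigma_{\tau_i}}\Big\}$$
for $i\in\mathcal I$, and zero otherwise. Summing over $i$ and $t$ proves (6). ∎

### A.3 The estimation condition

Let $\mathbb E_s$ denote expectation given the history before $X_s$ is drawn. Because contexts are i.i.d., $\mathrm{Regret}_T=\mathbb E\sum_t\mathrm{reg}_t$. For the same reason, every fixed function $g$ satisfies
$$\mathbb E_X\sum_kN_t(k)\,g(x_k)^2=\sum_{s<t}\mathbb E_s\,g(x_s)^2.\tag{9}$$

**Lemma 2.** *Use any deterministic nonincreasing noise levels. In case (b), and in case (a) with the infinitely wide network, $\mathrm{Regret}_T$ is at most $C$ plus the right side of (6) with $b=C\beta$.*

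*Proof.* It suffices to obtain (5) outside an event of probability $\mathcal O(1/T)$.

*Case (b).* We follow [17]. We may take the cover to have values in $[-1,1]$. For $g$ in the cover, let
$$Y_s=(g(x_s)-r_s)^2-(h(x_s)-r_s)^2,\qquad m_s=\mathbb E_s(g-h)(x_s)^2.$$
Then $|Y_s|\le4$, $\mathbb E_sY_s=m_s$ and $\mathbb E_sY_s^2\le16m_s$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb E_se^{-Y_s/32}\le e^{-m_s/64}$.

By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\sum_{s<t}m_s\le2\sum_{s<t}Y_s+64\log(TQ)\qquad\text{for all } t \text{ and } g.$$
For $g$ within $1/T$ of the least-squares fit $f_t$, we have $\sum_{s<t}Y_s\le4$. Together with (9), this gives (5) with $b=18+128\log(TQ)$.

*Case (a).* We first reduce to finite dimension. Draw a pool of $T^3$ i.i.d. tuples and sample the rounds from it with replacement. An index repeats with probability at most $1/T$. So this changes the law of the contexts by at most $1/T$ in total variation, and the regret by at most 2.

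Condition on the pool. The contexts are now i.i.d., and their kernel features $\phi(x)$ span a space of dimension at most $KT^3$. Projecting $h$ onto that space preserves its values on the pool and does not increase its norm.

Let $\phi_s=\phi(x_s)$ and $V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top$. By [20, Theorem 2], with probability at least $1-1/T$, for all $t$,
$$\|\mu_t-h\|_{V_t}\le\sqrt\lambda B+R\sqrt{\log\det(V_t/\lambda)+2\log T}.\tag{10}$$
The log-determinant is at most $\Gamma$, except with overall probability $2/T$.

Next let $A_s=\phi_s\phi_s^\top/L$, so that $0\preceq A_s\preceq I$. Then $\mathbb E_se^{-A_s}\preceq I-\frac12\mathbb E_sA_s$, and hence $\log\mathbb E_se^{-A_s}\preceq-\frac12\mathbb E_sA_s$. Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$$
for fixed symmetric $A$ and random symmetric $Y$ [21]. Therefore $\operatorname{tr}\exp\sum_{s<t}(\frac12\mathbb E_sA_s-A_s)$ is a supermartingale with initial value at most $KT^3$. By Ville's inequality, with probability at least $1-1/T$, for all $t$,
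$$\sum_{s<t}\mathbb E_s\phi_s\phi_s^\top\preceq2\sum_{s<t}\phi_s\phi_s^\top+2L\log(KT^4)\,I\preceq2L\log(KT^4)\,V_t .$$
With (9) and (10), this bounds $\mathbb E_XZ_t$ by $C\beta$. Finally, $(\mu_t-h)(x)^2\le L\|\mu_t-h\|_{V_t}^2\le C\beta$. ∎

### A.4 Finite width

We use standard estimates for wide ReLU networks. Let $g(x)=\nabla_wf(x;w_1)$. Fix $n$ contexts independently of $w_1$, a radius $\rho\ge1$, and $\epsilon\in(0,1)$. If $m\ge\mathrm{poly}(n,L,\rho,1/\epsilon)$, then with probability at least $1-\epsilon$ the following hold for all these contexts and all $w$ with $\sqrt m\,\|w-w_1\|\le\rho$:
$$|f(x;w)-g(x)^\top(w-w_1)|\le\epsilon,\qquad \Big|\frac{g(x)^\top g(x')}m-\kappa(x,x')\Big|\le\epsilon,\qquad \big|\|f_{\rm repr}(x;w)\|-1\big|\le\epsilon.\tag{11}$$
These come from [22, Lemma 4.1], [23, Theorem 3.1] and [24, Lemmas 7.1 and 8.2], respectively. See [3, Appendix B] for the symmetric initialization.

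**Lemma 3.** *Let the contexts be i.i.d. or fixed in advance, and let $\nu M_t^{-1}=\sigma_t^2I$ be deterministic. If $m\ge\mathrm{poly}(T,K,L,\lambda,R,1/\min_t\sigma_t)$, then the regrets of the wide and infinitely wide networks differ by at most $C$.*

*Proof.* With probability at least $1-1/T$, all rewards are bounded by $Y=1+R\sqrt{2\log(2T^2)}$. Fix such a history, and apply (11) with $n=TK$ and $\rho=Y\sqrt T$. Below, $P$ denotes polynomials in $T,L,Y$.

Put $v=\sqrt m(w-w_1)$. The objective (2) and its linearization are both at most $TY^2$ at $v=0$, so their minimizers lie in the ball $\|v\|\le\rho$. On that ball the two objectives differ by at most $P\epsilon$. The linearized objective is $2\lambda$-strongly convex, so the minimizers are within $P\sqrt\epsilon$ of each other.

The linearized prediction is ridge regression with the kernel $g(x)^\top g(x')/m$. Both regularized Gram matrices have inverses of norm at most one, so this prediction is within $P\epsilon$ of $\mu_t$. Hence $|f(x_{t,k};w_t)-\mu_t(x_{t,k})|\le P\sqrt\epsilon$.

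On a common history, the two laws of the samples (1) are therefore within $CK(P\sqrt\epsilon/\sigma_t+\epsilon)$ in total variation. Choose $\epsilon$ to make this at most $T^{-2}$, and couple the runs round by round. They coincide except with probability $C/T$. ∎

**Proof of Theorem 1.** TSDR-A has $\sigma_t=\sqrt\nu/t\ge1/T$. We bound the three terms of (6).

- The first is at most $c_K\sqrt\nu\,(1+\log T)$.
- The last is at most $Cc_KKbT\log T/\sqrt\nu$, because $\tau_i\sigma_{\tau_i}=\sqrt\nu$ and $|\mathcal I|\le\log_2T$.
- The middle term is absorbed, because $2\sqrt{KbT}\le\sqrt\nu+KbT/\sqrt\nu$.

Lemmas 2 and 3 complete the proof. ∎

## Appendix B: Proof of Theorem 2

Constants $c$ may now depend on $\mathbb X,L,\lambda,\alpha$, and $T$ is large. For $\alpha>0$, write $q=\alpha/2$ and $\sigma_t=(t_0/t)^q$. Choosing $\nu$ is then the same as choosing $t_0>0$.

### B.1 Upper bounds

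On the finite set $\mathbb X$ we have $B=\mathcal O(1)$ and $\Gamma=\mathcal O(\log T)$. So Lemma 2 applies with $b=\mathrm{polylog}(T)$. The case $\alpha=0$ is trivial.

*Case $0<q\le1$.* We have $\sum_t\sigma_t\le t_0^qT^{1-q}(1+\log T)$. For $i\in\mathcal I$, we also have $\tau_i\sigma_{\tau_i}=t_0\sigma_{\tau_i}^{1-1/q}=\tilde\Omega(t_0)$. So (6) is
$$\tilde{\mathcal O}\big(t_0^qT^{1-q}+\sqrt T+T/t_0\big).$$
The choice $t_0=T^{q/(1+q)}$ gives $\tilde{\mathcal O}(T^{1/(1+q)})$.

*Case $q>1$.* We have $\min\{1,\sigma_t\}\le t_0/t$. For every $\tau>0$, we also have $\min\{\tau^{-1/2},\tau^{q-1}t_0^{-q}\}\le t_0^{-q/(2q-1)}$. So (6) is
$$\tilde{\mathcal O}\big(t_0+\sqrt T+T\,t_0^{-q/(2q-1)}\big).$$
The choice $t_0=T^{(2q-1)/(3q-1)}$ gives the claim.

### B.2 Two hard instances

Fix distinct $u,z\in\mathbb X$, and let $z$ always pay exactly zero. Write $\lambda$ times the inverse of their Gram matrix as $\omega\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix}$, where $\omega>0$ and $|\varrho|<1$.

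Suppose that $u$ and $z$ have been played $n_u$ and $n_z$ times, and that the rewards from $u$ sum to $S$. Solving the ridge equations gives
$$\mu_t(u)-\mu_t(z)=S\cdot\frac{n_z+\omega(1-\varrho)}{(n_u+\omega)(n_z+\omega)-\omega^2\varrho^2}.\tag{12}$$
For $n_u\ge1$, the fraction lies in $[c_0/n_u,\ 2/n_u]$, where $c_0=(1-|\varrho|)/(1+\omega)$.

Let $\tau(y)=\#\{t\le T:\sigma_t\ge y\}$, and let $\mathcal R$ be the worst regret over i.i.d. instances.

*Exploring too long.* Always offer $(u,z)$, and let $u$ pay exactly $-y$, where $0<y\le1$. By (12), the predicted gap is at most $2y$. So $u$ is played with probability at least $\Phi(-\sqrt2)$ whenever $\sigma_t\ge y$, where $\Phi$ is the standard normal distribution function. For any deterministic schedule, this gives
$$\mathcal R\ge c\,y\,\tau(y).\tag{13}$$

*Stopping too early.* Let $1\le n\le T/8$ be an integer, and put $y_n=c_0/\sqrt{8n\log T}$. We claim that if the schedule is nonincreasing and $\tau(y_n)\le T/16$, then
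$$\mathcal R\ge\frac{cT}{\sqrt n}\min\Big\{1,\frac n{\tau(y_n)}\Big\}.\tag{14}$$

Offer $(u,z)$ with probability $p=\min\{1,n/(2\tau(y_n))\}$, and offer $(z,z)$ otherwise. The hypotheses give $pT\ge8n$. Let the successive rewards from $u$ be i.i.d. $\mathcal N(n^{-1/2},1)$, drawn in advance.

Let $\mathcal E$ be the event that both of the following hold.

- The first $n$ rewards from $u$ sum to at most $-\sqrt n$.
- The context $u$ is offered at most $n$ times in the first $\tau(y_n)$ rounds.

By independence and Markov's inequality, $\Pr(\mathcal E)\ge\Phi(-2)/2$.

Condition on $\mathcal E$, and consider a later round with $n_u=n$. By (12), $\mu_t(u)-\mu_t(z)\le-c_0/\sqrt n$. Since $\sigma_t<y_n$, the probability of playing $u$ is at most $\exp(-c_0^2/(4ny_n^2))=T^{-2}$. So $u$ is played more than $n$ times with probability at most $1/T$, and at most $n+1\le pT/4$ times in expectation. It is offered at least $15pT/16$ times in expectation, and each miss costs $n^{-1/2}$. This proves (14).

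### B.3 Lower bounds

*Part (a), $q\le1$.* If $\tau(y_1)>T/16$, then (13) gives $\tilde\Omega(T)$. Suppose otherwise. For $\alpha=0$ we then have $\tau(y_1)=0$, and (14) gives $\Omega(T)$.

For $\alpha>0$ we have $\sigma_T<y_1\le1$. Apply (13) with $y=\sigma_T$, and (14) with $n=1$ and $\tau(y_1)\le t_0y_1^{-1/q}$. This yields
$$\mathcal R=\tilde\Omega\big(\max\{t_0^qT^{1-q},\ T\min\{1,1/t_0\}\}\big)=\tilde\Omega\big(T^{1/(1+q)}\big).$$

*Part (a), $q>1$.* If $t_0\ge T^{(2q-1)/(3q-1)}$, use (13) with $y=1$. Otherwise take $n=\lceil T^{2q/(3q-1)}\rceil$. Then $\tau(y_n)\le t_0y_n^{-1/q}=\tilde{\mathcal O}(n)=o(T)$. So (14) applies and gives
$$\mathcal R=\tilde\Omega(T/\sqrt n)=\tilde\Omega\big(T^{(2q-1)/(3q-1)}\big).$$

*Part (b).* If $\tau(y_1)\ge T/2$, the instance behind (13), whose contexts are constant, has regret $\Omega(T/\sqrt{\log T})$.

Otherwise, offer $(u,z)$ exactly in the rounds with $\sigma_t<y_1$, and offer $(z,z)$ in the rest. Let $u$ pay $\mathcal N(1,1)$. With probability $\Phi(-2)$, its first reward is at most $-1$. As above, it is then played at most twice in expectation. The regret is at least $\Phi(-2)(T/2-2)$. ∎

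## Appendix C: Proof of Theorem 3

### C.1 Two properties of the ReLU kernel

**Lemma 4.** *If $\|h\|_\kappa\le B$, then $|h(x)-h(x')|\le\sqrt2\,BL\,\|x-x'\|^{1/2}$.*

*Proof.* Let $\rho=\|x-x'\|$ and $u=x^\top x'$. Since $\kappa_1(v)\ge v$, we have $\Sigma_i\ge u$. Hence $1-\Sigma_i\le\rho^2/2\le\rho$ and $1-\kappa_0(\Sigma_i)\le\arccos(u)/\pi\le\rho/2$.

By (3), the quantity $E_i=i-\Theta_i(u)$ satisfies $E_1\le\rho$ and $E_{i+1}\le E_i+(i/2+1)\rho$. So $E_L\le L^2\rho$. The features of $x$ and $x'$ have squared distance $2E_L$, and the claim follows from Cauchy–Schwarz. ∎

**Lemma 5.** *Let $\rho\in(0,1]$ and $A\ge1$. Take $n$ of the played contexts, counted with multiplicity. Suppose that every subset of them with diameter at most $2\rho$ has at most $A$ members. Then*
$$n\le C\gamma\big(A+\rho^{-1}\sqrt{\log T}\big).$$

*Proof.* The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients that sum to one. By (3), the coefficients of $\Theta_L$ dominate those of
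$$u\,\kappa_0(u)\prod_{i=2}^{L-1}\kappa_0(\Sigma_i(u)),$$
and the product over $i$ has coefficient sum one.

For $j\ge1$, the coefficient of $u^{2j+1}$ in $\kappa_0$ is
$$\frac{\binom{2j}j}{\pi4^j(2j+1)}\ge\frac1{6\pi j^{3/2}}.$$
So for every integer $D\ge1$, the coefficients of $\Theta_L$ in degrees at least $2D$ sum to at least $1/(10\sqrt D)$.

Normalize this tail to have sum one, and let $G$ be its Gram matrix on the $n$ contexts. Then $G\succeq0$, its diagonal entries equal one, and $|G_{st}|\le|x_s^\top x_t|^{2D}$. The Gram matrix of $\kappa$ on these contexts dominates $G/(10\sqrt D)$.

Take $D=\lceil\rho^{-2}\log T\rceil$. In row $s$, at most $2A$ contexts are within $\rho$ of $x_s$ or of $-x_s$. Every other entry has absolute value at most $(1-\rho^2/2)^{2D}\le1/T$. Gershgorin's theorem gives $\|G\|\le2A+1$.

With $\epsilon=1/(10\sqrt D+2A+1)$, the eigenvalues of $\epsilon G$ lie in $[0,1]$. Passing to a principal submatrix can only decrease the log-determinant defining $\gamma$. Therefore
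$$\gamma\ge\log\det(I+\epsilon G)\ge\tfrac12\operatorname{tr}(\epsilon G)=\epsilon n/2.\qquad∎$$

### C.2 Regret and network size

*Step 1: the norm bounds the error.* Whether a unit absorbs $r_t$ is decided before $\xi_t$ is drawn. So, by the sub-Gaussian martingale bound, each ready unit has mean noise at most $R\sqrt{2\iota}\,2^{-\ell_j}$ in absolute value, except with probability $2e^{-\iota}$. At most $T$ units are created.

If $\pi_j(x)>0$ for a unit other than the root, then $v_j(x)>0$, so $\|x-c_j\|\le\sqrt2\cdot4^{-\ell_j}$. Thus $x$ is within $4\cdot4^{-\ell_j}$ of every context the unit has absorbed. The Hölder condition then gives $|\bar r_j-h(x)|\le\sqrt\nu\,2^{-\ell_j}$. The root satisfies the same bound, because $|h|\le1$. Averaging with the weights $\pi_j$ gives
$$|f(x;w_t)-h(x)|\le\sqrt\nu\,\|f_{\rm repr}(x;w_t)\|.\tag{15}$$

A ready unit that covers $x_t$ has $v_j\ge1$, so every unit after it in the ordering has weight zero. Hence
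$$\|f_{\rm repr}(x_t;w_t)\|\le\sqrt2\cdot2^{-\ell(t)}.\tag{16}$$

*Step 2: few rounds have a low level.* Fix a round $s$, and let $\ell=\ell(s)$. Consider the rounds $t\ge s$ with $\ell(t)=\ell$ and $\|x_t-x_s\|\le4^{-\ell-1}/2$.

Whether a round belongs to this family is decided before its coin is tossed. So, except with probability $e^{-\iota}$, the family cannot have $\lceil4^\ell\iota\rceil$ members without one of them creating a unit. That unit has level $\ell+1$ and covers every later member. It is ready after at most $4^{\ell+1}$ more members, and then the family can gain no others. So each family has at most $6\cdot4^\ell\iota$ members.

A set of level-$\ell$ contexts with diameter at most $4^{-\ell-1}/2$ lies in the family of its earliest round. Lemma 5 with $\rho=4^{-\ell-2}$ therefore gives
$$\#\{t:\ell(t)=\ell\}\le C4^\ell\iota\gamma .$$
Ready units have level at most $\log_4T$. Summing over levels,
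$$\sum_t2^{-\ell(t)}\le\sum_{\ell\ge0}\min\{C2^\ell\iota\gamma,\ 2^{-\ell}T\}\le C\sqrt{\iota\gamma T},\qquad \sum_t4^{-\ell(t)}\le C\gamma\iota^2.\tag{17}$$

A Bernoulli variable $Y$ with mean $p$ satisfies $\mathbb Ee^Y\le e^{2p}$. So, except with probability $e^{-\iota}$, at most $2\sum_t4^{-\ell(t)}+\iota\le C\gamma\iota^2$ units are created.

*Step 3: regret.* Fix a round in which (15) holds, and now let $\mathbb E_t$ condition on the past and on $X_t$. Put
$$W_k=\sqrt\nu\,\|f_{\rm repr}(x_{t,k};w_t)\|,\qquad c=1+\sqrt{2\iota}.$$
Except with probability $2Ke^{-\iota}\le1/32$,
$$|\hat\theta_{t,k}-h(x_{t,k})|\le cW_k\qquad\text{for all }k.\tag{18}$$

Call arm $k$ *unsaturated* if its gap is at most $cW_k$. An optimal arm is unsaturated. Let $\bar W$ be the least $W_k$ over unsaturated arms. Under (18), comparing $a_t$ with the arm that attains $\bar W$ gives
$$\Delta_t\le2c\bar W+cW_{a_t}.$$

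By (15), the sample of an optimal arm exceeds its true mean with probability at least $\Phi(-1)>0.158$. If (18) also holds, no saturated arm can win. So $a_t$ is unsaturated with probability at least $1/8$, which gives $\bar W\le8\,\mathbb E_tW_{a_t}$. With $U_t=2^{-\ell(t)}$, inequality (16) now shows that, under (18),
$$\Delta_t\le c\sqrt{2\nu}\,\big(16\,\mathbb E_tU_t+U_t\big).$$

Since $U_t\in[0,1]$, we have $\mathbb E_te^{-U_t}\le e^{-\mathbb E_tU_t/2}$. Hence $\sum_t\mathbb E_tU_t\le2\sum_tU_t+2\iota$, except with probability $e^{-\iota}$. By (17),
$$\sum_t\Delta_t\le C\sqrt{\nu\iota}\,\big(\sqrt{\iota\gamma T}+\iota\big).$$
Because $\gamma\ge\log2$, this is the claimed bound when $\iota\le T$. When $\iota>T$, the trivial bound $2T$ suffices.

The failure probabilities add up to at most $(3T+2TK+2)e^{-\iota}\le\delta$. ∎
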